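\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}
\def\EE{\mathcal E}
\def\E{\mathbb E}
\def\GG{\mathcal G}
\def\HH{\mathcal H}
\def\FF{\mathcal F}
\def\tO{\widetilde O}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{Elastic binary interactions for global optimization\\ with polynomial complexity in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinetic based optimization (KBO) searches for a global minimizer with particles that interact in pairs. We prove that its Nanbu Monte Carlo implementation, with no collective estimate of the minimizer, has polynomial complexity in the dimension $d$ on a class of multimodal functions. No separability is assumed. For the Rastrigin and Griewank functions, arbitrarily rotated, $d^{5/2}$ particles and $d^{3/2}\log(1/\varepsilon)$ steps suffice, up to logarithmic factors, to bring every particle within distance $\varepsilon$ of the global minimizer. The result holds in a regime that the existing theory of KBO excludes: the isotropic noise is slightly above the level at which collisions conserve energy, and the selection is weak and annealed. The proof rests on a quantitative hydrodynamic limit, established directly for the finite particle system. In this limit the mean of the swarm descends a smoothed objective, and the temperature of the swarm sets the smoothing scale.
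\end{abstract}

\tableofcontents

\section{Introduction}

Consensus based optimization (CBO) \cite{PTTM,CCTT,CJLZ} and its kinetic counterpart KBO, introduced by Benfenati, Borghi and Pareschi \cite{BBP}, are gradient-free particle methods for the problem
\begin{equation}
v^\star\in\operatorname*{argmin}_{v\in\RR^d}\EE(v),
\end{equation}
where $\EE$ is non-convex and $d$ is large. In CBO each particle moves towards a weighted average of the whole swarm. In KBO this average can be switched off, so that a particle sees only one random partner at a time. The experiments in \cite{BBP} show that this purely binary dynamics can still minimize the Rastrigin function in dimension $20$. The analysis of the Monte Carlo algorithms is left open there.

The available theory does not explain success in high dimension. The convergence result for binary interactions \cite[Theorem 4.1]{BBP} concerns the Boltzmann equation and needs a small initial variance. Together with the estimate in the proof of \cite[Corollary 3.1]{BBP}, its hypotheses imply that the objective at the mean changes by less than $1/\beta$ during the whole evolution, where $\beta$ is the selection parameter. For CBO, global convergence is known in mean-field law \cite{FKR} and for particle schemes \cite{BRV1,BDP}. There are related results for genetic algorithms \cite{BP} and for decentralized variants \cite{BFMR}, and consensus formation for small random batches is proved in \cite{KHJK}. The global results rest on the Laplace principle, hence on the presence of mass close to $v^\star$, and the resulting bounds on the number of particles are in general exponential in $d$. Recent work reduces this dependence for objectives that split into low dimensional terms, either in the given coordinates \cite{BRV2} or after a linear change of variables \cite{FR}.

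Some structure is necessary for a polynomial bound, since a narrow well cannot be located with few evaluations. In this paper we assume only that the averages of $\EE$ over balls form a funnel around $v^\star$ (Assumption \ref{a:funnel}). Under this assumption we prove that the purely binary algorithm converges at a linear rate, with a number of particles and a time scale that are polynomial in $d$ (Theorem \ref{t:main}). For a family containing the Rastrigin and Griewank functions, the total cost is
\[
d^{4}\log(1/\varepsilon)\quad\text{evaluations of }\EE,
\]
up to logarithmic factors (Corollary \ref{c:cost}). The initial swarm need not surround the minimizer. We are not aware of an earlier polynomial bound for KBO, or of one for CBO on a class of multimodal objectives with no separability.

The mechanism is different from the Laplace principle. For one value of the noise, and without selection, the interaction rule of \cite{BBP} is a Gaussian version of Boltzmann's elastic collision. Near this value the mean and the temperature of the swarm evolve slowly, while its shape relaxes quickly to a radial equilibrium. We show that the two slow variables obey closed equations, with errors that are small already for polynomially many particles (Theorem \ref{t:hydro}). This result holds for any locally Lipschitz objective. The closed equations describe gradient descent on a smoothed objective, although no particle ever computes an average.

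Several ideas come from elsewhere. Minimizing a sequence of less and less smoothed objectives is known as graduated optimization, and our assumption is modelled on that of Hazan, Levy and Shalev-Shwartz \cite{HLS}. Smoothing interpretations of algorithms that sample from an explicit distribution with a centrally updated mean are given in \cite{OAAH,YPSQ}. The principle that recombination should preserve the mean and not reduce the variance is familiar in evolutionary computation \cite{BD}. Weak selection limits are classical in population genetics \cite{Nag}, and Raoul \cite{Rao} derived one by a Wasserstein contraction. Our relaxation estimate uses Tanaka's coupling \cite{Tan} and an inequality of Rousset \cite{Rou}. Rousset obtains an algebraic rate and shows that his coupling is not contractive in general. We obtain a geometric rate because, in high dimension, all particles stay in a thin shell.

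Section \ref{S2} describes the algorithm. Section \ref{S3} studies relaxation to equilibrium and derives the hydrodynamic limit. Convergence to the global minimum is proved in Section \ref{S4} and applied to benchmark functions in Section \ref{S5}. The last section discusses what remains open.

\section{A nearly elastic kinetic model}\label{S2}

\subsection{The binary interaction process}

With only the microscopic best estimate and isotropic exploration, the interaction rule of \cite{BBP} is
\begin{equation}\label{eq:rule}
v'=v+\gamma_\beta^\EE(v,v_*)\big(\lambda(v_*-v)+\sigma|v_*-v|\,\xi\big),\qquad
\gamma_\beta^\EE(v,v_*)=\frac{e^{-\beta\EE(v_*)}}{e^{-\beta\EE(v)}+e^{-\beta\EE(v_*)}}.
\end{equation}
We take $\xi$ standard Gaussian in $\RR^d$ and
\begin{equation}\label{eq:elastic}
\lambda=1,\qquad \sigma^2d=1+\theta,\qquad 0<\theta\ll1.
\end{equation}
For $\beta=\theta=0$ the rule becomes
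\[
v'=\frac{v+v_*}2+\frac{|v-v_*|}2\,\frac{\xi}{\sqrt d},
\]
which is the elastic collision law with $\xi/\sqrt d$ in place of a random unit vector.

Nanbu's algorithm evolves $N$ particles $v_1^k,\dots,v_N^k$. At step $k$, independently for each $i$, it draws a partner $j=j(i)\ne i$ uniformly and a standard Gaussian vector $\xi_i$, and sets
\begin{equation}\label{eq:nanbu}
v_i^{k+1}=v_i^k+\gamma_{\beta_k}^\EE(v_i^k,v_j^k)\big(v_j^k-v_i^k+\sigma|v_j^k-v_i^k|\,\xi_i\big).
\end{equation}
Each step costs $N$ evaluations of $\EE$. The sequence $\beta_k$ is fixed in advance and may be constant. Until Section \ref{S5} the initial positions are deterministic.

\subsection{Macroscopic variables and notation}

For an array $x=(x_1,\dots,x_N)$ we write
\[
\la x\ra=\frac1N\sum_ix_i,\qquad \|x\|^2=\la|x|^2\ra,\qquad \sd(x)=\|x-\la x\ra\|.
\]
Functions act on arrays entry by entry, and $\av$ denotes the average over ordered pairs $i\ne j$. The mean, radius, temperature and shape of the swarm are
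\begin{equation}
m_k=\la v^k\ra,\qquad R_k=\sd(v^k),\qquad T_k=\frac{R_k^2}{d},\qquad z^k=\frac{v^k-m_k}{R_k}.
\end{equation}
We assume $R_0>0$, and then $R_k>0$ almost surely. A \emph{shape} is any array with $\la z\ra=0$ and $\|z\|=1$. Equivalently,
\[
\la\phi(z)\ra=0,\qquad\text{where }\phi(x)=(x,|x|^2-1)\in\RR^d\times\RR.
\]
For a shape we set $y_i=|z_i|^2-1$ and $\Sigma=\la z\otimes z\ra$. We call it \emph{thin} if $\max_i|y_i|\le1/2$.

The analysis uses a small number $\eta$, which measures the strength of selection, and an even integer $p$, which plays the role of a logarithm. They are subject to
\begin{equation}\label{eq:standing}
p\ge3\log N,\qquad p^{C_0}\le d,\qquad \max\{\theta\sqrt d,\,N^{-1/2}\}\le\eta\le 1/d,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. We write $X\lesssim Y$ or $X=\tO(Y)$ for $|X|\le p^CY$. Thus any quantity $\tO(d^{-1/2})$ can be made as small as needed by the choice of $C_0$. We say \emph{with high probability} (w.h.p.) to mean outside an event of probability at most $CNe^{-p}$. By Markov's inequality, $|X|\le e\|X\|_{L^p}$ w.h.p.

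We will use three standard facts; see \cite{Rio} for the first and \cite{BLM,Led} for the others.
\begin{itemize}
\item[(F1)] Martingale differences in a Euclidean space satisfy $\|\sum D_t\|_{L^p}^2\le(p-1)\sum\|D_t\|_{L^p}^2$. The vector case follows from the scalar one by pairing with an independent Gaussian vector.
\item[(F2)] If $X_1,\dots,X_N\in[0,C]$ are independent, then by Bernstein's inequality $\la X\ra^{1/2}\le(\E\la X\ra)^{1/2}+C\sqrt{p/N}$ w.h.p.
\item[(F3)] We have $\||\xi|^2/d-1\|_{L^p}\le C\sqrt{p/d}$, and $\max_i|\xi_i|\le2\sqrt d$ w.h.p. A $1$-Lipschitz function on the unit sphere differs from its mean by at most $C\sqrt{p/d}$ in $L^p$.
\end{itemize}

\section{Main properties and hydrodynamic limit}\label{S3}

Conditions \eqref{eq:standing} are in force throughout this section.

\subsection{Evolution of the shape}

In the variables $z=z^k$ and $w=(v^{k+1}-m_k)/R_k$, the step \eqref{eq:nanbu} reads
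\begin{equation}\label{eq:step}
w_i=z_i+\frac{1+s_{ij}}2\Big(u_{ij}+\sqrt{\tfrac{1+\theta}d}\,|u_{ij}|\,\xi_i\Big),\qquad u_{ij}=z_j-z_i,\quad j=j(i),
\end{equation}
with $s_{ij}=\tanh\big(\beta_k(\EE(v_i^k)-\EE(v_j^k))/2\big)$. The new shape is $z^+=(w-\la w\ra)/\sd(w)$. Setting $U=(U',U'')=\la\phi(w)\ra$, we have
\begin{equation}\label{eq:macro}
m_{k+1}-m_k=R_kU',\qquad T_{k+1}/T_k=1+U''-|U'|^2.
\end{equation}
For the moment we only use that
\begin{equation}\label{eq:s}
s_{ij}=-s_{ji},\qquad |s_{ij}|\le2d^{-1/2},
\end{equation}
and we put $\bar s=(\av s_{ij}^2)^{1/2}$. We also allow $s=0$ and $\theta=0$, which gives the \emph{neutral step}
\[
w_i^\circ=\frac{z_i+z_j}2+\frac{|u_{ij}|}{2\sqrt d}\,\xi_i .
\]

\begin{lemma}\label{l:step}
Let $z$ be thin and let \eqref{eq:s} hold. Then
\begin{equation}\label{eq:drift}
\E U=\Big(0,\frac\theta2\Big)+\frac12\av s_{ij}\big(\phi(z_j)-\phi(z_i)\big)+O(\bar s^2+\eta^2),\qquad
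\|U-\E U\|_{L^p}\lesssim N^{-1/2}.
\end{equation}
Moreover, w.h.p.,
\begin{equation}\label{eq:regular}
\max_i|w_i^\circ|\le C,\qquad |U|+\|z^+-w^\circ\|\lesssim\bar s+\eta,\qquad \max_i|z_i^+-w_i^\circ|\lesssim d^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Given the partner $j$, the expectation of $w_i$ is $\frac12(z_i+z_j)+\frac12s_{ij}u_{ij}$, and that of $|w_i|^2$ is
\[
\frac{|z_i|^2+|z_j|^2}2+\frac{s_{ij}}2\big(|z_j|^2-|z_i|^2\big)
+\Big(\frac\theta4+\frac{1+\theta}2s_{ij}+\frac{2+\theta}4s_{ij}^2\Big)|u_{ij}|^2 .
\]
Now $\av s_{ij}|u_{ij}|^2=0$ by antisymmetry, $\av|u_{ij}|^2=2N/(N-1)$, and $|u_{ij}|^2\le6$. This gives the formula for $\E U$. The vectors $\phi(w_i)$ are independent and bounded in $L^p$, so (F1) gives the fluctuation bound. In particular $|U|\lesssim\bar s+\eta$ w.h.p.

If this holds and all $|\xi_i|\le2\sqrt d$, then $w_i$ and $w_i^\circ$ are bounded, and
\[
|w_i-w_i^\circ|\le C(|s_{ij(i)}|+\theta),\qquad |z_i^+-w_i|\le C|U|.
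\]
We conclude by \eqref{eq:s} and by (F2) applied to $s_{ij(i)}^2$.
\end{proof}

The next result shows that all particles remain at a comparable distance from the mean for a very long time.

\begin{proposition}\label{p:thin}
Let $z^0,z^1,\dots$ be generated by steps \eqref{eq:step}, with adapted coefficients that satisfy \eqref{eq:s} before a stopping time $\tau\le K$. Assume $\max_i|y_i^0|\le1/8$. Then, outside an event of probability $CKNe^{-p}$,
\[
\max_i|y_i^k|\le3\max_i|y_i^0|+\tO(d^{-1/2})\le\frac12\qquad\text{for all }k\le\tau .
\]
\end{proposition}

\begin{proof}
By the parallelogram identity,
\begin{equation}\label{eq:zeta}
|w_i^\circ|^2-1=\frac{y_i+y_j}2+\zeta_i,\qquad
\zeta_i=\frac{|u_{ij}|}{2\sqrt d}(z_i+z_j)\cdot\xi_i+\frac{|u_{ij}|^2}4\Big(\frac{|\xi_i|^2}d-1\Big).
\end{equation}
If $z$ is thin, then $\|\zeta_i\|_{L^p}\lesssim d^{-1/2}$. Since $p$ is even, expanding around the midpoint of $y_i$ and $y_j$ shows that
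\[
\Big(\frac{y_i+y_j}2\Big)^p\le\frac{y_i+y_j}2\cdot\frac{y_i^{p-1}+y_j^{p-1}}2 .
\]
As $\la y\ra=0$, we have $\av y_iy_j^{p-1}=-\la y^p\ra/(N-1)\le0$. Hence $\av\big(\frac{y_i+y_j}2\big)^p\le\frac12\la y^p\ra$.

Let $A_k$ be the event that $k\le\tau$, that $z^0,\dots,z^{k-1}$ are thin, and that \eqref{eq:regular} holds in the first $k$ steps. Set $Y_k=\big(\E[1_{A_k}\la(y^k)^p\ra]\big)^{1/p}$. On $A_{k+1}$, $y_i^{k+1}$ differs from \eqref{eq:zeta} by $\tO(d^{-1/2})$. Minkowski's inequality gives
\[
Y_{k+1}\le2^{-1/p}Y_k+\tO(d^{-1/2}).
\]
Since $1-2^{-1/p}\ge1/(2p)$, it follows that $Y_k\le Y_0+\tO(d^{-1/2})$ uniformly in $k$. By Markov's inequality, $A_k\cap\{\max_i|y_i^k|>eY_k\}$ has probability at most $Ne^{-p}$. A union bound over these events and the failures of \eqref{eq:regular} completes the proof.
\end{proof}

\subsection{Relaxation to a radial equilibrium}

Two swarms driven by the same partners and the same noise approach each other at a rate that is independent of $d$ and $N$.

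\begin{proposition}\label{p:contr}
Let $z$ and $\tilde z$ be thin shapes with $|\tilde\Sigma|_{\rm op}\le1/2$. Apply to both the neutral step with the same $j(i)$ and $\xi_i$. Then, w.h.p.,
\[
\|w^\circ-\tilde w^\circ\|\le\Big(1-\frac1{200}\Big)\|z-\tilde z\|+\tO(\eta).
\]
\end{proposition}

We need the following form of Rousset's inequality \cite{Rou}, whose short proof we include. Recall that the inner product of $x\wedge x'$ and $u\wedge u'$ is $(x\cdot u)(x'\cdot u')-(x\cdot u')(x'\cdot u)$.

\begin{lemma}\label{l:wedge}
For any two shapes, with $c=\la z\cdot\tilde z\ra$,
\[
\frac1{N^2}\sum_{i,j}|u_{ij}\wedge\tilde u_{ij}|^2\ge2\big(1-|\tilde\Sigma|_{\rm op}\big)(1-c^2).
\]
\end{lemma}

\begin{proof}
Put $x=z-c\tilde z$, so that $\la x\ra=0$, $\la x\cdot\tilde z\ra=0$ and $\|x\|^2=1-c^2$. Then
\[
u_{ij}\wedge\tilde u_{ij}=(x_i\wedge\tilde z_i+x_j\wedge\tilde z_j)-(x_i\wedge\tilde z_j+x_j\wedge\tilde z_i).
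\]
The second bracket has zero average in each index, so it is orthogonal to the first. Its mean square equals
\[
2\big(\|x\|^2-\la x\cdot\tilde\Sigma x\ra\big)+2|\la x\otimes\tilde z\ra|_F^2-2\la x\cdot\tilde z\ra^2,
\]
where $|\cdot|_F$ is the Frobenius norm. The last term vanishes, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:contr}]
Let $D=\|z-\tilde z\|^2=2(1-c)$ and $\Gamma=N^{-2}\sum_{i,j}(|u_{ij}||\tilde u_{ij}|-u_{ij}\cdot\tilde u_{ij})$. By the parallelogram identity,
\[
\E\|w^\circ-\tilde w^\circ\|^2
=D-\frac14\av\Big(|u_{ij}-\tilde u_{ij}|^2-\big(|u_{ij}|-|\tilde u_{ij}|\big)^2\Big)\le D-\frac\Gamma2 .
\]
Both shapes are thin, so $|u_{ij}||\tilde u_{ij}|\le6$ and each term of $\Gamma$ is at least $|u_{ij}\wedge\tilde u_{ij}|^2/12$. If $c\ge-1/2$, Lemma \ref{l:wedge} gives $\Gamma\ge(1-c^2)/12\ge D/48$. If $c<-1/2$, then $\Gamma\ge-2c>1\ge D/4$. In both cases the expectation is at most $(1-1/96)D$. Now apply (F2) to $|w_i^\circ-\tilde w_i^\circ|^2\,1_{\{|\xi_i|\le2\sqrt d\}}$ and use (F3).
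\end{proof}

We now construct the equilibrium with which the swarm will be compared. Let $d'=\lfloor d/2\rfloor$ and
\[
z_i^{\rm ref}=\frac1{\sqrt{d'}}\Big(\cos\frac{2\pi li}N,\ \sin\frac{2\pi li}N\Big)_{l=1,\dots,d'},
\]
with a zero appended if $d$ is odd. As $N>d$, this is a shape with $y=0$ and $|\Sigma|_{\rm op}\le2/d$. The \emph{auxiliary chain} starts from $Oz^{\rm ref}$, where $O$ is a Haar distributed orthogonal matrix, and performs
\[
n=200p
\]
neutral steps. In one neutral step from a thin shape,
\[
\E\la w^\circ\otimes w^\circ\ra=\frac{N-2}{2(N-1)}\Sigma+\frac{N}{2(N-1)d}I .
\]
By (F1) in the Frobenius norm and \eqref{eq:regular}, w.h.p.\ $|\Sigma^+|_{\rm op}\le\frac12|\Sigma|_{\rm op}+\tO(1/d)$. Together with Proposition \ref{p:thin}, this gives an absolute constant $C_1$ such that, outside an event of probability $CnNe^{-p}$, all shapes of the auxiliary chain satisfy
\begin{equation}\label{eq:round}
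\max_i|y_i|\le p^{C_1}d^{-1/2},\qquad |\Sigma|_{\rm op}\le p^{C_1}/d .
\end{equation}
We define $\tilde z$ to be the last shape of the chain if all its shapes satisfy \eqref{eq:round}, and $\tilde z=Oz^{\rm ref}$ otherwise. Let $Z$ be a uniformly chosen entry of $\tilde z$. Its law depends only on $d$, $N$ and $p$, and it plays the role of the Maxwellian.

\begin{lemma}\label{l:eq}
\begin{enumerate}
\item[(i)] The law of $Z$ is rotation invariant, $\frac12\le|Z|^2\le\frac32$, $\E|Z|^2=1$, and $2\le d\Var|Z|^2\le4$.
\item[(ii)] Every real array $f$ satisfies $|\la f\phi(\tilde z)\ra|\lesssim d^{-1/2}\sd(f)$.
\item[(iii)] If a deterministic function $g$ is $1$-Lipschitz on $B(0,2)$, then $\|\sd(g(\tilde z))\|_{L^p}\lesssim d^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotating $O$ and all the $\xi_i$ preserves their joint law and rotates $\tilde z$. Moreover $\tilde z$ always satisfies \eqref{eq:round}. This gives (i), except for the variance. It gives (ii) by the Cauchy--Schwarz inequality and $\la\phi(\tilde z)\ra=0$. It also gives (iii) by (F3), because $\tilde z_i/|\tilde z_i|$ is uniform on the sphere and lies within $\tO(d^{-1/2})$ of $\tilde z_i$.

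For the variance, let $B_k$ be the event that the shapes at times $0,\dots,k$ satisfy \eqref{eq:round}, and let $V_k=\E[1_{B_k}\|y^k\|^2]$. Then $V_0=0$ and $V_n=\Var|Z|^2$. Under \eqref{eq:round} we have $\av(z_i\cdot z_j)^2\le2|\Sigma|_{\rm op}\lesssim1/d$. Hence, by \eqref{eq:zeta},
\begin{align*}
\E\big\||w^\circ|^2-1\big\|^2&=\frac{N-2}{2(N-1)}\|y\|^2+\frac1d\av\Big(\frac{|u_{ij}|^2|z_i+z_j|^2}4+\frac{|u_{ij}|^4}8\Big)\\
&=\frac12\|y\|^2+\frac3{2d}+\tO(d^{-3/2}).
\end{align*}
The arrays $1_{B_{k+1}}y^{k+1}$ and $1_{B_k}(|w^\circ|^2-1)$ differ by $\tO(1/d)$ in root mean square. Indeed, \eqref{eq:regular} applies outside an event of probability $\tO(Ne^{-p})=\tO(d^{-4})$, and on that event we use Cauchy--Schwarz and the boundedness of fourth moments. Both arrays have root mean square $\tO(d^{-1/2})$. Therefore $V_{k+1}=\frac12V_k+\frac3{2d}+\tO(d^{-3/2})$, and $dV_n=3(1-2^{-n})+\tO(d^{-1/2})$.
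\end{proof}

\subsection{The hydrodynamic limit}

We define a smoothed gradient and a smoothed curvature by
\begin{equation}\label{eq:GH}
\GG(m,R)=\frac dR\,\E\big[Z\,\EE(m+RZ)\big],\qquad
\HH(m,R)=\frac d{R^2}\,\E\big[(|Z|^2-1)\,\EE(m+RZ)\big].
\end{equation}
If $\EE$ is quadratic, then $\GG=\nabla\EE(m)$ and $\HH\approx\frac3{2d}\Delta\EE$. The next theorem says that, on the time scale $1/\theta$, the algorithm follows the closed system
\[
\dot m=-\frac{\beta T}2\,\GG,\qquad \frac{\dot T}T=\frac\theta2-\frac{\beta T}2\,\HH .
\]

\begin{theorem}\label{t:hydro}
Let $\EE$ be locally Lipschitz, let \eqref{eq:standing} hold, and let $\max_i|y_i^0|\le1/8$. Let $\beta_k$ and $\bar R_k$ be positive deterministic sequences with $1\le\beta_{k+1}/\beta_k\le e^\theta$ and $1\le\bar R_k/\bar R_{k+1}\le e^{\theta/2}$. Let $\tau$ be the minimum of $K$ and the first $k$ at which one of the conditions
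\begin{equation}\label{eq:weak}
R_k\le\bar R_k,\qquad \beta_k\sqrt{T_k}\;{\rm Lip}\big(\EE;B(m_k,3R_k)\big)\le\eta
\end{equation}
fails. For a suitable absolute constant $C_2$, set
\begin{equation}\label{eq:omega}
\omega=p^{C_2}\Big(\frac{\eta^2}\theta+\frac\eta{\sqrt{d\theta}}+\frac1{\sqrt{N\theta}}\Big).
\end{equation}
Then the following holds with probability at least $1-CpKNe^{-p}$. The shapes $z^k$, $k\le\tau$, are thin, and there are $\hat m_k,\hat T_k$, starting from $m_0,T_0$, such that
\begin{equation}\label{eq:shadow}
|\hat m_k-m_k|\le\omega\bar R_k,\qquad|\log(\hat T_k/T_k)|\le\omega\qquad(k\le\tau),
\end{equation}
and, for $k<\tau$,
\begin{align}
\Big|\hat m_{k+1}-\hat m_k+\frac{\beta_kT_k}2\GG(m_k,R_k)\Big|&\le\theta\omega\bar R_k,\label{eq:hm}\\
\Big|\log\frac{\hat T_{k+1}}{\hat T_k}-\frac\theta2+\frac{\beta_kT_k}2\HH(m_k,R_k)\Big|&\le\theta\omega .\label{eq:hT}
\end{align}
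\end{theorem}

\begin{proof}
\emph{Step 1: the coupling.} For each $n\le t\le K$, start an auxiliary chain at time $t-n$ with a fresh matrix $O_{t-n}$. Drive it with the partners and noises that the algorithm uses in steps $t-n,\dots,t-1$, and call its output $\tilde z^t$. Let $\FF_t$ be generated by the partners, noises and matrices with time index less than $t$. Then $\tilde z^t$ is $\FF_t$-measurable, independent of $\FF_{t-n}$, and distributed as $\tilde z$. Set
\begin{gather*}
g_t(x)=\beta_t\EE(m_t+R_tx),\qquad g_t^-(x)=\beta_t\EE(m_{t-n}+R_{t-n}x),\\
\Phi(g,z)=-\tfrac12\la g(z)\phi(z)\ra,\qquad \bar\Phi(g)=-\tfrac12\E[g(Z)\phi(Z)],
\end{gather*}
where the expectation is over $Z$ only. By \eqref{eq:GH},
\begin{equation}\label{eq:Phibar}
\bar\Phi(g_t)=-\frac{\beta_tT_t}2\Big(\frac{\GG(m_t,R_t)}{R_t},\ \HH(m_t,R_t)\Big).
\end{equation}
For $t<\tau$ the function $g_t$ is $\eta\sqrt d$-Lipschitz on $B(0,3)$. So $|s_{ij}|\le2\eta\sqrt d$ while $z^t$ is thin, and \eqref{eq:s} holds. Similarly, on $\{t-n<\tau\}$ the $\FF_{t-n}$-measurable function $g_t^-$ is $2\eta\sqrt d$-Lipschitz on $B(0,3)$. Lemma \ref{l:eq}(iii) then gives
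\begin{equation}\label{eq:sd}
\big\|1_{\{t-n<\tau\}}\sd(g_t^-(\tilde z^t))\big\|_{L^p}\lesssim\eta .
\end{equation}
We apply Proposition \ref{p:thin} to the algorithm, stopped at $\tau$ or at the first shape that is not thin. Outside an event of probability $CnKNe^{-p}$, the following then hold up to time $\tau$:
\begin{itemize}
\item the shapes $z^t$ are thin, and all auxiliary shapes satisfy \eqref{eq:round};
\item \eqref{eq:regular} holds in every step of every chain;
\item the conclusion of Proposition \ref{p:contr} holds in every coupled step;
\item $\sd(g_t^-(\tilde z^t))\lesssim\eta$.
\end{itemize}
All pathwise estimates below are made on this event.

\emph{Step 2: local equilibrium.} Let $n\le t<\tau$. Suppose that $\bar s\lesssim\epsilon$ in steps $t-n,\dots,t-1$, where $\eta\le\epsilon\le d^{-1/2}$. We iterate Proposition \ref{p:contr} together with \eqref{eq:regular}, and note that $2(1-1/200)^n\le\eta$. Using also \eqref{eq:macro}, we obtain
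\begin{equation}\label{eq:close}
\|z^t-\tilde z^t\|\lesssim\epsilon,\qquad|m_t-m_{t-n}|+|R_t-R_{t-n}|\lesssim\epsilon R_t .
\end{equation}
By the Lipschitz bound on $g_t$,
\begin{equation}\label{eq:gclose}
\sup_{B(0,2)}|g_t-g_t^-|+\|g_t(z^t)-g_t^-(\tilde z^t)\|\lesssim\eta\sqrt d\,\epsilon .
\end{equation}
By \eqref{eq:s} we may always take $\epsilon=d^{-1/2}$. It follows that
\[
\bar s\le\sd(g_t(z^t))\lesssim\eta\qquad\text{at every step }n\le t<\tau .
\]
Hence, for $2n\le t<\tau$, \eqref{eq:close} and \eqref{eq:gclose} hold with $\epsilon=\eta$. For such $t$, Lemma \ref{l:eq}(ii) gives
\begin{align*}
|\Phi(g_t,z^t)-\Phi(g_t^-,\tilde z^t)|&\lesssim\sd(g_t(z^t))\,\|z^t-\tilde z^t\|+d^{-1/2}\|g_t(z^t)-g_t^-(\tilde z^t)\|\lesssim\eta^2,\\
|\bar\Phi(g_t)-\bar\Phi(g_t^-)|&\lesssim d^{-1/2}\sup_{B(0,2)}|g_t-g_t^-|\lesssim\eta^2 .
\end{align*}

\emph{Step 3: the increments.} Let $U_t$ be the vector $U$ at step $t$, and define
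\[
M_t=1_{\{t<\tau,\ z^t\text{ thin}\}}\big(U_t-\E[U_t|\FF_t]\big),\qquad
D_t=1_{\{t-n<\tau\}}\big(\Phi(g_t^-,\tilde z^t)-\bar\Phi(g_t^-)\big).
\]
By \eqref{eq:drift}, \eqref{eq:sd} and Lemma \ref{l:eq}(ii),
\begin{equation}\label{eq:MD}
\E[M_t|\FF_t]=0,\quad\|M_t\|_{L^p}\lesssim N^{-1/2},\qquad\E[D_t|\FF_{t-n}]=0,\quad\|D_t\|_{L^p}\lesssim\eta/\sqrt d,
\end{equation}
and $|D_t|\lesssim\eta$ surely. Since $|\tanh x-x|\le x^2$, replacing $s_{ij}$ in \eqref{eq:drift} by $\frac12(g_t(z_i^t)-g_t(z_j^t))$ costs $O(\sd(g_t(z^t))^2)$. The selection term then becomes $\frac N{N-1}\Phi(g_t,z^t)$. By Step 2,
\begin{equation}\label{eq:decomp}
U_t=(0,\theta/2)+\bar\Phi(g_t)+M_t+D_t+\tO(\eta^2)\qquad(2n\le t<\tau).
\end{equation}
For these $t$ we also have $\log(T_{t+1}/T_t)=U_t''+\tO(\eta^2)$ and $R_tD_t=R_{t-n}D_t+\tO(\eta^2R_t)$. For $t<\min\{2n,\tau\}$, the bound $|s_{ij}|\le2\eta\sqrt d$ gives \eqref{eq:decomp} and the formula for the logarithm with $D_t$ omitted and with errors $\tO(\eta\sqrt d)$.

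\emph{Step 4: summation.} Define the residuals
\[
e_t'=m_{t+1}-m_t+\frac{\beta_tT_t}2\GG(m_t,R_t),\qquad
e_t''=\log\frac{T_{t+1}}{T_t}-\frac\theta2+\frac{\beta_tT_t}2\HH(m_t,R_t),
\]
and set $(r_k',r_k'')=\sum_{t<k}(1-\theta)^{k-1-t}(e_t',e_t'')$. The weights $(1-\theta)^{k-1-t}\bar R_t/\bar R_k$ are at most $2e^{-\theta(k-t)/2}$. Their sum and the sum of their squares are therefore $O(1/\theta)$.

We insert \eqref{eq:macro}, \eqref{eq:Phibar} and Step 3 into $r_k'/\bar R_k$ and $r_k''$. The error terms contribute $\tO(\eta^2/\theta+n\eta\sqrt d)$, which is $\tO(\eta^2/\theta)$ because $\theta\sqrt d\le\eta$. The terms containing $M_t$ form a martingale, since $R_t$ is $\FF_t$-measurable, and $R_t\le\bar R_t$ when $M_t\neq0$. By (F1) and \eqref{eq:MD} their sum is $\tO((N\theta)^{-1/2})$ in $L^p$. The terms containing $D_t$ form a martingale along each of the $n$ residue classes of $t$ modulo $n$, and $R_{t-n}\le2\bar R_t$ when $D_t\ne0$. Their sum is $\tO(\eta/\sqrt{d\theta})$ in $L^p$.

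By Markov's inequality and a union bound, outside a further event of probability $CKe^{-p}$ we have $|r_k'|\le\omega\bar R_k$ and $|r_k''|\le\omega$ for all $k\le\tau$. Set $\hat m_k=m_k-r_k'$ and $\hat T_k=T_ke^{-r_k''}$. Then \eqref{eq:shadow} holds, and the left-hand sides of \eqref{eq:hm} and \eqref{eq:hT} equal $\theta|r_k'|$ and $\theta|r_k''|$.
\end{proof}

\begin{remark}
The error $\omega$ depends on the horizon $K$ only through the choice of $p$. No comparison with the Boltzmann equation is made, so no Gr\"onwall factor from propagation of chaos appears.
\end{remark}

\section{Convergence to the global minimum}\label{S4}

Let $\EE_r(m)$ denote the average of $\EE$ over the ball $B(m,r)$. If $\EE\in\mathcal C^1$, then $\EE_r\in\mathcal C^2$.

\begin{assumption}\label{a:funnel}
The function $\EE\in\mathcal C^1(\RR^d)$ has a global minimizer $v^\star$. There are constants $0<\mu\le L$ and $a,b>0$, with $\kappa=L/\mu$ and $a\ge100\,b\sqrt\kappa$, such that for all $r>0$:
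\begin{enumerate}
\item $\nabla\EE$ is $L$-Lipschitz;
\item $\nabla^2\EE_r(m)\succeq\mu I$ whenever $|m-v^\star|\le ar$;
\item $|\nabla\EE_r(v^\star)|\le\mu br$.
\end{enumerate}
\end{assumption}

Convexity is required only after averaging, and only in a ball that shrinks with the averaging radius. The function $\EE$ itself may have exponentially many local minima. The complexity will be governed by
\begin{equation}
\Lambda=(1+a)\,\kappa^2\max\{\sqrt d,\,1/b\}.
\end{equation}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:funnel} hold and let $\max_i|y_i^0|\le1/8$. Fix $\delta\in(0,1)$, a horizon $K\ge1$ and a length $\rho_0\ge\max\{R_0,\,40|m_0-v^\star|/a\}$. Suppose that $\theta$, $N$ and an even integer $p$ satisfy
\begin{equation}\label{eq:params}
3\log\frac{NK\rho_0}{\delta R_0}\le p\le d^{1/C_0},\qquad 0<\theta\le p^{-C_0}\Lambda^{-3},\qquad N\ge p^{C_0}\Lambda^2/\theta .
\end{equation}
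Choose $0\le\chi\le\theta/(50\kappa)$ and run \eqref{eq:elastic}--\eqref{eq:nanbu} with
\begin{equation}\label{eq:schedule}
\beta_k=\frac{\theta d}{4L\rho_k^2},\qquad\rho_k=\rho_0e^{-\chi(k-k_0)_+},\qquad k_0=\lceil16p/\theta\rceil .
\end{equation}
Then, with probability at least $1-\delta$, for all $k_0\le k\le K$,
\begin{align}
\max_i|v_i^k-v^\star|&\le(a+4\sqrt\kappa)\,\rho_0e^{-\chi(k-k_0)},\label{eq:all}\\
|m_k-v^\star|&\le\Big(13\,b\sqrt\kappa+a\,e^{-\theta(k-k_0)/(32\kappa)}\Big)\rho_k .\label{eq:mean}
\end{align}
\end{theorem}

We first translate the assumption into properties of the hydrodynamic coefficients.

\begin{lemma}\label{l:GH}
For all $m$ and $R>0$, the map $\GG(\cdot,R)$ is $L$-Lipschitz, $|\GG(v^\star,R)|\le\frac43\mu bR$ and $|\HH(m,R)|\le2L$. If $|m-v^\star|\le aR/2$ and $0\le h\le1/L$, then
\[
\HH(m,R)\ge\mu,\qquad|m-v^\star-h\GG(m,R)|\le(1-h\mu)|m-v^\star|+\tfrac43h\mu bR .
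\]
\end{lemma}

\begin{proof}
Let $e$ be uniform on the unit sphere and let $S_r(m)=\E\,\EE(m+re)$. The divergence theorem gives
\[
\E[e\,\EE(m+re)]=\frac rd\nabla\EE_r(m),\qquad\frac{\partial S_r(m)}{\partial(r^2)}=\frac1{2d}\Delta\EE_r(m).
\]
Let $\varrho$ and $\varrho'$ be independent copies of $|Z|$. By rotation invariance,
\[
\GG=\E\big[\varrho^2\nabla\EE_{\varrho R}(m)\big],\qquad
\HH=\frac d{2R^2}\E\big[(\varrho^2-\varrho'^2)\big(S_{\varrho R}(m)-S_{\varrho'R}(m)\big)\big].
\]
By Lemma \ref{l:eq}(i), $\GG$ is a convex combination of the vectors $\nabla\EE_r(m)$ with $R/2\le r\le4R/3$, with weights that do not depend on $m$. Likewise, $\HH$ is the factor $\frac d2\Var\varrho^2\in[1,2]$ times a convex combination of the numbers $\Delta\EE_r(m)/d$ over the same radii. We always have $|\nabla^2\EE_r|_{\rm op}\le L$. If $|m-v^\star|\le aR/2$, we also have $\nabla^2\EE_r\succeq\mu I$ on the segment from $v^\star$ to $m$. All the claims follow.
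\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $v^\star=0$ and write $B=b\sqrt\kappa\le a/100$. We apply Theorem \ref{t:hydro} with
\[
\bar R_k=3\sqrt\kappa\,\rho_k,\qquad\eta=\max\big\{7(1+a)\kappa\sqrt d\,\theta,\ N^{-1/2}\big\}.
\]
Conditions \eqref{eq:params} imply \eqref{eq:standing} and $CpKNe^{-p}\le\delta$. They also bound each of the three terms in the bracket of \eqref{eq:omega} by $Cp^{-C_0/2}(1+a)\kappa/\Lambda$. For $C_0$ large, therefore,
\begin{equation}\label{eq:omsmall}
\omega\le\frac{\min\{b,1\}}{100\,\kappa p}.
\end{equation}
We work on the event of Theorem \ref{t:hydro} and set
\[
q_k=\frac{dT_k}{\rho_k^2},\qquad\hat q_k=\frac{d\hat T_k}{\rho_k^2},\qquad x_k=\frac{|\hat m_k|}{\rho_k},\qquad h_k=\frac{\beta_kT_k}2=\frac{\theta q_k}{8L}.
\]
We prove by induction that, for all $k\le K$,
\begin{equation}\label{eq:ind}
k\le\tau,\qquad\hat q_k\le8\kappa,\qquad x_k\le a/5 .
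\end{equation}
This is clear for $k=0$. Assume it up to some $k<K$. By \eqref{eq:shadow},
\begin{equation}\label{eq:safe}
q_k\le9\kappa,\qquad|m_k|\le(x_k+B)\rho_k\le a\rho_k/4 .
\end{equation}
Since $|\nabla\EE(v)|\le L|v|$, conditions \eqref{eq:weak} hold at time $k$. Thus $k+1\le\tau$.

\emph{The temperature.} Let $\Delta_k=\log(\hat q_{k+1}/\hat q_k)$. By \eqref{eq:hT}, $\Delta_k$ differs from $\theta/2-h_k\HH(m_k,R_k)$ by at most $\theta\omega+2\chi\le\theta/8$. Lemma \ref{l:GH} and \eqref{eq:safe} give
\begin{equation}\label{eq:thermo}
|\Delta_k|\le3\kappa\theta\le0.01,\qquad\Delta_k\ge\theta/8\ \text{ if }q_k\le1,\qquad\Delta_k\le0\ \text{ if }q_k\ge5\kappa .
\end{equation}
Hence $\hat q_{k+1}\le\max\{\hat q_k,\,5\kappa e^{\omega+0.01}\}\le8\kappa$.

Let $k_1$ be the first time at which $q>1$. By \eqref{eq:hm}, \eqref{eq:shadow} and the Lipschitz bound on $\GG$,
\begin{equation}\label{eq:mrec}
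|\hat m_{k+1}|\le|\hat m_k-h_k\GG(\hat m_k,R_k)|+(h_kL+\theta)\,\omega\bar R_k .
\end{equation}

\emph{The mean while the swarm heats up, $k<k_1$.} By \eqref{eq:thermo}, $q_0e^{k\theta/8}\le\hat q_k\le e^\omega$. Since $\log(1/q_0)\le2p/3$, this forces $k<k_0$, so $\rho_{k+1}=\rho_0$. In the same way $q_l\le e^{2\omega-(k-l)\theta/8}$ for $l\le k$, and hence $\sum_{l\le k}h_lL\le1.05$. Lemma \ref{l:GH} and \eqref{eq:mrec} give
\[
x_{l+1}\le(1+h_lL)x_l+\tfrac43h_lLb+4\theta\omega\sqrt\kappa\qquad(l\le k).
\]
By \eqref{eq:omsmall}, $4\theta\omega\sqrt\kappa\,k_0\le B$. Therefore $x_{k+1}\le e^{1.05}(a/40+1.4\,b+B)\le a/5$.

\emph{The mean after heating, $k\ge k_1$.} By \eqref{eq:thermo}, $\hat q$ stays above $e^{-\omega-0.01}$ from time $k_1$ on. So $q_k\ge1/2$, which gives $|\hat m_k|\le aR_k/2$ and
\[
\epsilon_k:=h_k\mu\in\Big[\frac\theta{16\kappa},\frac{9\theta}8\Big].
\]
The last term of \eqref{eq:mrec} is at most $17\kappa\epsilon_k\omega\bar R_k\le\epsilon_kB\rho_k$. By Lemma \ref{l:GH} and $\chi\le\epsilon_k/3$,
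\[
x_{k+1}\le e^\chi\big((1-\epsilon_k)x_k+5\epsilon_kB\big)\le\Big(1-\frac{\epsilon_k}2\Big)x_k+\frac{\epsilon_k}2\cdot12B .
\]
Since $12B\le a/5$, the induction is complete.

If $K\ge k_0$, the heating phase shows that $k_1\le k_0$. The last recursion then gives
\[
x_k\le12B+a\,e^{-\theta(k-k_0)/(32\kappa)}\qquad(k_0\le k\le K).
\]
Estimate \eqref{eq:safe}, which follows from \eqref{eq:ind} also for $k=K$, now yields \eqref{eq:mean}. Finally $z^k$ is thin, so $|v_i^k-m_k|\le\sqrt{3/2}\,R_k\le4\sqrt\kappa\,\rho_k$. With \eqref{eq:safe} this gives \eqref{eq:all}.
\end{proof}

\begin{remark}
\begin{itemize}
\item Inequalities \eqref{eq:thermo} describe a thermostat. The excess noise $\theta$ heats the swarm and selection cools it. Their balance keeps $R_k$ between $\rho_k/2$ and $3\sqrt\kappa\,\rho_k$ once heating is over.
\item The parameters are chosen in advance from bounds on $\mu$, $L$, $a$, $b$ and $|m_0-v^\star|$. The quantities $m_k$ and $T_k$ are never used by the particles.
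\item The number of particles depends on the horizon only through $\log K$. For $\chi>0$ it therefore depends on the target accuracy only through $\log\log(1/\varepsilon)$.
\end{itemize}
\end{remark}

\section{Examples and applications}\label{S5}

Every $\mu$-strongly convex function with $L$-Lipschitz gradient satisfies Assumption \ref{a:funnel} with $b=\kappa$ and $a=100\kappa^{3/2}$. Our main interest is in the multimodal functions
\begin{equation}\label{eq:class}
\EE(v)=W(v-v^\star)+\int_{\RR^d}\Big(1-\cos\big(\zeta\cdot(v-v^\star)\big)\Big)\,\nu(d\zeta),
\end{equation}
where $W\in\mathcal C^2$ is even, $\nu$ is a finite nonnegative measure, and
\begin{equation}\label{eq:classb}
2\mu I\preceq\nabla^2W\preceq\frac L2I,\qquad\int\zeta\otimes\zeta\,\nu(d\zeta)\preceq\frac L2I .
\end{equation}
The frequencies $\zeta$ may be arbitrarily many and point in arbitrary directions. The class is invariant under rotations and translations, and it contains two benchmarks of \cite{BBP}.
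\begin{itemize}
\item The Rastrigin function $\sum_l\big(x_l^2+10(1-\cos2\pi x_l)\big)$, with $\mu=1$ and $L=800$. The normalization by $1/d$ used in \cite{BBP} does not change $\kappa$.
\item The Griewank function $1+|x|^2/4000-\prod_l\cos(x_l/\sqrt l)$, with $\mu=1/4000$ and $L=2$. Here $\nu$ is the law of $(\pm1/\sqrt l)_{l\le d}$ with independent fair signs.
\end{itemize}

\begin{proposition}\label{p:class}
If $d\ge C\log\kappa$, every function \eqref{eq:class}--\eqref{eq:classb} satisfies Assumption \ref{a:funnel} with $a=((d+2)\log\kappa)^{-1/2}$ and any $0<b\le a/(100\sqrt\kappa)$.
\end{proposition}

\begin{proof}
Take $v^\star=0$. This point is the unique global minimizer, $|\nabla^2\EE|_{\rm op}\le L$, and $\nabla\EE_r(0)=0$ because $\EE$ is even. Furthermore,
\[
\nabla^2\EE_r(m)=\nabla^2W_r(m)+\int\varphi(r|\zeta|)\cos(\zeta\cdot m)\,\zeta\otimes\zeta\,\nu(d\zeta),
\]
where $\varphi(t)=\Gamma(\frac d2+1)(2/t)^{d/2}J_{d/2}(t)$ is the Fourier transform of the uniform law on the unit ball. It suffices to show that $\varphi(r|\zeta|)\cos(\zeta\cdot m)\ge-1/\kappa$ for $|m|\le ar$. Put $t=r|\zeta|$.

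If $t>d/2$, then $|J_{d/2}|\le1$ and Stirling's formula give $|\varphi(t)|\le2\sqrt d\,(2/e)^{d/2}\le1/\kappa$.

Let $t\le d/2$. The positive zeros $j_l$ of $J_{d/2}$ exceed $d/2$ and satisfy $\sum_lj_l^{-2}=1/(2d+4)$, and $\varphi(t)=\prod_l(1-t^2/j_l^2)$; see \cite[Chapter XV]{Wat}. Hence $0<\varphi(t)\le e^{-t^2/(2d+4)}$. If the cosine is negative, then $at\ge|\zeta\cdot m|>\pi/2$, and so $\varphi(t)\le\kappa^{-\pi^2/8}\le1/\kappa$.
\end{proof}

\begin{corollary}\label{c:cost}
For each $\kappa$ there are constants $c,C>0$ with the following property. Let $d\ge C$, let $\EE$ satisfy \eqref{eq:class}--\eqref{eq:classb} with $|v^\star|\le d$, and let $\varepsilon,\delta\in(0,1/3)$. Draw the initial particles independently and uniformly from $[-1,1]^d$. The parameters of \eqref{eq:nanbu} can be chosen, depending only on $d,\mu,L,\varepsilon,\delta$, in either of the following ways.
\begin{enumerate}
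\item[(i)] \emph{Annealed selection.} If $\ell=\log\big(d\log(1/\varepsilon)/\delta\big)\le d^c$, then with
\[
N\le\ell^Cd^{5/2}\ \text{ particles and }\ K\le\ell^Cd^{3/2}\log(1/\varepsilon)\ \text{ steps}
\]
we have $\max_i|v_i^K-v^\star|\le\varepsilon$ with probability at least $1-\delta$.
\item[(ii)] \emph{Constant parameters.} If $\log(d/(\varepsilon\delta))\le d^c$, then with constant $\beta$ and $NK\le\big(d\log(1/\delta)/\varepsilon\big)^C$ we have $|m_K-v^\star|\le\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
In this proof constants may depend on $\kappa$. Take $a$ from Proposition \ref{p:class} and set
\[
\rho_0=80d/a,\qquad\theta=p^{-C_0}\Lambda^{-3},\qquad N=\lceil p^{2C_0}\Lambda^5\rceil .
\]
By Hoeffding's inequality, outside an event of probability $2Ne^{-cd}+2de^{-cN}$ we have $\big||v_i^0|^2-d/3\big|\le10^{-3}d$ for all $i$, and $|m_0|\le10^{-3}\sqrt d$. Then $\sqrt d/2\le R_0\le\sqrt d$, $\max_i|y_i^0|\le1/8$ and $|m_0-v^\star|\le2d$. We condition on such initial data and apply Theorem \ref{t:main} with $\delta/2$.

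For (i), take $b=a/(100\sqrt\kappa)$, so that $\Lambda\le C\sqrt d$. Take $\chi=\theta/(50\kappa)$ and
\[
K=k_0+\big\lceil\chi^{-1}\log\big((a+4\sqrt\kappa)\rho_0/\varepsilon\big)\big\rceil .
\]
For any $p\le d$ the logarithm in \eqref{eq:params} is at most $C\ell$. So an even $p$ of order $\ell$ satisfies \eqref{eq:params} if $c$ is small, and \eqref{eq:all} gives the claim.

For (ii), take $\chi=0$ and $b=\min\{a/100,\ \varepsilon/(26\rho_0)\}/\sqrt\kappa$, so that $\Lambda\le Cd^{3/2}/\varepsilon$. Take $K=k_0+\lceil32\kappa\theta^{-1}\log(2a\rho_0/\varepsilon)\rceil$ and $p$ of order $\log(d/(\varepsilon\delta))$, and use \eqref{eq:mean}. In both cases the initial exceptional event has probability less than $\delta/2$.
\end{proof}

\section{Conclusions}

We have shown that binary interactions alone can minimize multimodal functions at a cost polynomial in the dimension and logarithmic in the accuracy. The guarantee concerns the Monte Carlo algorithm itself, with finitely many particles and unit time step. It comes from treating the swarm as a nearly elastic gas, whose mean and temperature carry out graduated optimization.

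The result has limits. It is asymptotic in $d$, its constants are large, and we do not claim that the exponent $4$ is optimal. It concerns isotropic noise and weak selection, whereas the experiments in \cite{BBP} use anisotropic noise and very large $\beta$. It therefore identifies a regime in which KBO is provably efficient, but it does not explain those particular runs. A corresponding theory for large $\beta$, where selection changes the shape of the swarm at leading order, remains open.

\end{document}
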